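# Sharp Positivity Limits for Modified Treatment Policies with Normal Negative Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal causal inference identifies the mean outcome under a modified treatment policy despite unmeasured confounding. We determine how far a policy can move the exposure before no estimator can recover this mean from $n$ observations.

We assume that the outcome bridge function is bounded by one, and the outcome by a sufficiently large constant. The two negative controls have equal dimension and are normal given the exposure and covariates, with arbitrary means, well-conditioned covariances, and canonical correlations $\rho_j$ bounded away from zero. The negative control outcome is an imperfect proxy of the confounder.

For policies with a bounded density quotient, the minimax absolute error then equals, up to $o(1)$, the proportion of subjects whose negative control outcome, standardized at the modified exposure, lies outside the ellipsoid
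$$\sum_j t_j\coth(t_j)\,w_j^2\le 2\log n,\qquad \cosh t_j=\rho_j^{-2}.$$
The lower bound holds even if the joint law of everything but the outcome is known. The matching estimator needs a consistent estimate of the density quotient, and the conditional moments of the negative controls only to polylogarithmic accuracy.

For shift interventions in linear normal designs, we obtain the largest estimable shift, the limiting risk around it, and, for a known design, the exact minimax exponent below it. Weighting by the true treatment bridge function breaks down at a strictly smaller shift.

**Keywords:** Bridge functions; Minimax lower bound; Negative control variables; Positivity; Shift intervention; Unmeasured confounding

## 1 Introduction

Studies of immune correlates of protection ask how the risk of infection would change if each vaccine recipient's antibody titer were raised by a given amount. Such a question defines a modified treatment policy (MTP) (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013).

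Titers are not randomized. Olivas-Martinez, Gilbert and Rotnitzky (2025), hereafter OGR, therefore brought the proximal framework of Miao et al. (2018) and Cui et al. (2024) to this problem. They identify the MTP mean through an outcome bridge function and a treatment bridge function. They also construct a doubly robust estimator that is asymptotically normal for a fixed law and policy. To secure positivity, they restrict the population or taper the shift, so that the modified exposure stays in its support.

A support condition does not say which policies can be evaluated at a given sample size. For ordinary weighting, Chatterjee and Diaconis (2018) give the answer: the logarithm of the weight, evaluated under the target law, must typically be below $\log n$. In the proximal setting there are two natural weights to put in this rule. One is the density quotient of the exposure given the covariates and the negative control outcome. The other is the treatment bridge function.

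We show that, with normal negative controls and a bounded outcome bridge, the first rule is too optimistic and the second too pessimistic. The correct rule uses an explicit third quantity. Its tail probability at $\log n$ gives the minimax risk, including the constant, under the conditions of Theorems 1 and 2 and Corollary 1. The law of the exposure and covariates is not modeled, and the tapered shifts of OGR are covered.

The closest work concerns weak overlap without unmeasured confounding. Building on Donoho (1994), Armstrong and Kolesár (2021) and Mou et al. (2023) characterize optimal procedures through variational problems. Koo et al. (2026) study partial identification of MTP effects when positivity fails. For inverse problems, Breunig and Johannes (2016) give minimax rates for a fixed linear functional. Wang et al. (2026) and Han et al. (2026) let proxies or instruments weaken with $n$, whereas ours keep their strength. To our knowledge, none of this work locates the boundary found here.

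Several of our tools are classical. The Hermite eigenbasis comes from Mehler's formula, as in Zhu et al. (1998). Extending an estimator's range by truncating a series appears in Orlitsky et al. (2016) and, for analytic extrapolation with weighted polynomials, in Batenkov et al. (2019).

Section 2 describes the result for a tapered shift. Section 3 gives the assumptions and the lower bound, and Section 4 gives the matching estimator. Section 5 applies both to shift interventions, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Motivating Example

In the vaccine study of OGR, the exposure $X$ is a neutralizing antibody titer. The negative control treatment $Z$ is a binding antibody concentration, and the negative control outcome $W$ measures unrelated respiratory symptoms.

Consider an idealized version without covariates. Let $X$ have a density bounded above and below on $[x_0,x_1]$, and use their tapered shift
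$$q(x)=x+\min\Big\{\delta,\ \frac{\delta(x_1-x)}{\delta+\varepsilon}\Big\}.$$
The density of $q(X)$ is then at most a constant times that of $X$. Suppose $W=\kappa X+\tilde W$. Let $\tilde Z$ be the standardized residual of $Z$, and suppose $(\tilde Z,\tilde W)$ is standard bivariate normal with correlation $\rho\in(0,1)$, independently of $X$.

The policy changes $X$ but not $W$. We therefore need the outcome bridge at the residual $W-\kappa q(X)$. The observed residuals $\tilde W_i$ extend to about $\sqrt{2\log n}$. However, the bridge equation only reveals averages centered at the points $\rho\tilde Z_i$, which extend to about $\rho\sqrt{2\log n}$.

The true boundary lies between these two radii. Define
$$c(\rho)=t\coth t,\qquad\text{where }t>0\text{ solves }\cosh t=\rho^{-2}. \tag{1}$$
Since $\tanh t<t<\sinh t$, we have $1<c(\rho)<\rho^{-2}$. Under the assumptions of Corollary 1, the minimax absolute error is
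$$\mathbb P\Big\{|W-\kappa q(X)|>\sqrt{2\log n/c(\rho)}\Big\}+o(1),$$
uniformly in $\kappa$. The table gives the boundary as a fraction of the range of the observed residuals.

| $\rho$ | 0.8 | 0.5 | 0.2 | 0.05 |
|---|---|---|---|---|
| $c(\rho)^{-1/2}$ | 0.87 | 0.69 | 0.51 | 0.39 |

A policy can thus be impossible to evaluate even when the modified residuals lie inside the observed range. On the other hand, the boundary contracts slowly as the proxies weaken, because $c(\rho)\sim\log(2/\rho^2)$ as $\rho\to0$.

## 3 Target of Inference and Lower Bound

We observe $n$ independent copies of $O=(X,L,Z,W,Y)$, where $L$ contains the covariates, $Y$ is the outcome, and $Z,W\in\mathbb R^d$. The confounder $U$ is unobserved. For a policy $q$, write $X^q=q(X,L)$. The target is $\psi_0=\mathbb E\{Y(X^q)\}$.

We write $V=(X,L,Z)$ and $\mathcal Th=\mathbb E\{h(X,L,W)\mid V\}$. We call the law $Q$ of $(U,L,X,Z,W)$ the *design*. The design and the policy may change with $n$. The dimension $d$ and the constants $M$ and $\eta\in(0,1)$ below are fixed.

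### 3.1 Assumptions

**Assumption 1** (Proximal model). Assumptions 1–5 of OGR hold:

- $Y=Y(X)$.
- Within levels of $(L,U)$, subjects with exposures $x$ and $q(x,L)$ have the same law of $Y\{q(x,L)\}$.
- The support of $X$ given $(L,U)$ does not depend on $U$.
- $Z\perp Y\mid X,L,U$ and $(X,Z)\perp W\mid L,U$.
- Each $q(\cdot,l)$ is strictly monotone and almost everywhere differentiable.

In addition, the law of $(X^q,L)$ has a density $\alpha(x,l)$ with respect to that of $(X,L)$. We call $\alpha$ the density quotient.

**Assumption 2** (Bounded outcome bridge). We have $|Y|\le M$, and some $h_0$ with $|h_0|\le1$ satisfies
$$\mathbb E(Y\mid X=x,L=l,U=u)=\int h_0(x,l,w)\,dP(w\mid l,u)\quad\text{for all }(x,l,u).$$

The bound one is a choice of scale. As in OGR, these assumptions imply
$$\mathbb E(Y\mid V)=\mathcal Th_0,\qquad \psi_0=\mathbb E\{h_0(X^q,L,W)\}. \tag{2}$$

Let $\mathcal M(Q)$ be the set of laws with design $Q$ that satisfy Assumptions 1 and 2. We consider only designs for which this set is nonempty. The minimax risk is
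$$R_n=\inf_{\hat\psi}\ \sup_{P\in\mathcal M(Q)}\mathbb E_P|\hat\psi-\psi_0|,$$
where the estimator may use $Q$. The estimator $\hat\psi=0$ shows that $R_n\le1$.

**Assumption 3** (Normal negative controls). Given $(X,L)=(x,l)$, the vector $(Z,W)$ is normal. Its covariance matrix has eigenvalues in $[\eta,1/\eta]$, and the canonical correlations $\rho_j(x,l)$ of $Z$ and $W$ are at least $\eta$.

The mean and covariance are otherwise arbitrary measurable functions of $(x,l)$. Let $\tilde z(x,l,z)$ and $\tilde w(x,l,w)$ be canonical coordinates. These are affine in $z$ and $w$ respectively. Given $(X,L)$, they make the pairs $(\tilde Z_j,\tilde W_j)$ independent standard bivariate normal vectors with correlations $\rho_j$.

**Assumption 4** (Imperfect negative control outcome). For every bounded $F=F(V,U)$,
$$\mathbb E\operatorname{Var}(F\mid V,W)\ge\eta\,\mathbb E\operatorname{Var}(F\mid V).$$

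This assumption says that $W$ cannot remove all the uncertainty about $U$ that $V$ leaves. It holds if $(U,W)$ is normal given $V$ with squared canonical correlations at most $1-\eta$. It is used only for lower bounds.

### 3.2 Lower Bound

Define
$$H(x,l,w)=\frac12\sum_{j=1}^d c\{\rho_j(x,l)\}\,\tilde w_j(x,l,w)^2,\qquad D=\log^+\alpha(X^q,L)+H(X^q,L,W), \tag{3}$$
where $\log^+=\max(\log,0)$. The law of $D$ depends only on the policy and the law of $(X,L,Z,W)$. Let $b_n=(\log n)^{2/5}$.

**Theorem 1.** *Under Assumptions 1–4, with $M\ge3/\eta$,*
$$R_n\ge\mathbb P(D>\log n+3b_n)-o(1),$$
*uniformly over designs and policies.*

The proof constructs a bridge function that is nearly one on this event, nearly nonnegative elsewhere, and undetectable from $n$ observations.

**Remark 1.** If $M<3/\eta$, rescaling that function gives the same bound multiplied by $M\eta/3$. The proof is also unchanged if normality holds only after one-to-one transformations of $Z$ and of $W$, which may depend on $(X,L)$. The lower bound therefore extends to conditional normal copulas.

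## 4 Estimation

Our estimator is a weighted mean of the outcomes. Its weights approximately solve the treatment bridge equation for the part of the target population that lies inside the boundary.

### 4.1 Construction of the Weights

Fix $(x,l)$ and work in canonical coordinates. Let $\cosh t_j=\rho_j^{-2}$ and $s_j=\tanh t_j$. Let $\mathsf H_0,\mathsf H_1,\dots$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$. For $k\in\{0,1,\dots\}^d$, put
$$f_k(w)=\prod_j s_j^{-1/4}\,\mathsf H_{k_j}(w_j/\sqrt{s_j}),\qquad \lambda_k=e^{-t\cdot k}\prod_j\{2\pi(1+s_j)\}^{-1/2}.$$
With $\langle\cdot,\cdot\rangle$ the Lebesgue inner product, define
$$\Pi_Na=\sum_{t\cdot k\le N}\langle a,f_k\rangle f_k,\qquad G_Na=\sum_{t\cdot k\le N}\lambda_k^{-1}\langle a,f_k\rangle\,\mathcal Tf_k.$$
Here $G_Na$ is a function of $z$. By Lemma A.1, weighting $h(W)$ by $G_Na$ gives expectation $\langle h,\Pi_Na\rangle$.

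Use the values of $(X,L,Z,W)$ in half of the sample to fit the normal laws in Assumption 3. Use them also to obtain an estimator $\hat\alpha\ge0$ that vanishes outside the image of the policy. Where $\hat\alpha(x,l)=0$, set $\hat g=0$. Elsewhere, proceed as follows, computing every object from the fitted laws.

1. Let $a$ be the density of $W$ given $X=q^{-1}(x,l)$ and $L=l$, written in the canonical coordinates at $(x,l)$.
2. Set $N=\log n-b_n-\log^+\hat\alpha(x,l)$.
3. Let $\zeta_u$ be the normal density with mean $u$ and covariance $(\log n)^{-1/3}I$, and set
$$a_N=\int_{H(u)\le N-b_n}a(u)\,\zeta_u\,du.$$
4. Set $\hat g(x,l,\cdot)=\hat\alpha(x,l)\,G_Na_N$.

The estimator $\hat\psi$ is the mean of $\hat g(X,L,Z)Y$ over the other half of the sample, truncated to $[-1,1]$.

### 4.2 Asymptotic Analysis

**Assumption 5** (First-stage accuracy). The fitted laws satisfy Assumption 3, and $\int|\hat\alpha-\alpha|\,dP_{X,L}=o_p(1)$. With probability tending to one, the fitted means and covariances have error at most $(\log n)^{-d-2}$ at every $(x,l)$ with $\hat\alpha(x,l)>0$, and at its preimage under the policy.

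Any polynomial rate of uniform convergence is more than enough for the means and covariances. No smoothness of $h_0$ is required.

**Theorem 2.** *Under Assumptions 1–3 and 5,*
$$\sup_{P\in\mathcal M(Q)}\mathbb E_P|\hat\psi-\psi_0|\le\mathbb P(D>\log n-3b_n)+o(1).$$
*In particular, using the true design in place of the fitted one, $R_n$ satisfies this bound uniformly under Assumptions 1–3.*

The variance bound for the weights is as large as $n^{1-o(1)}$, so one might expect to need a nearly root-$n$ first stage. Lemma C.1 shows why this is unnecessary. An error in the fitted normal law is amplified only by a power of the Hermite degree, and that degree is $O(\log n)$.

**Corollary 1.** *Under the assumptions of Theorem 1, if $\alpha$ is bounded by a fixed constant, then*
$$R_n=\mathbb P\{H(X^q,L,W)>\log n\}+o(1),$$
*uniformly over designs and policies. Under Assumption 5, $\hat\psi$ attains this risk.*

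## 5 Application to Shift Interventions

We now fix the design and move along the shift-response curve, taking $q(x,l)=x+\delta$ with $\delta=\delta_n>0$. Throughout this section, Assumptions 1–4 hold with $M\ge3/\eta$, and the design is *linear normal*:

- The residual $\tilde X=X-\mathbb E(X\mid L)$ is standard normal and independent of $L$.
- Given $(X,L)$, the vector $(Z,W)$ has constant covariance, and its mean is a linear function of $X$ plus a function of $L$.

Then $\tilde w(X+\delta,L,W)=\tilde W-\delta\kappa$ for a vector $\kappa$, which we assume is nonzero. The design has the square-integrable observed treatment bridge function
$$g_0=\exp\Big\{\delta\Big(\tilde X-\sum_j\kappa_j\tilde Z_j/\rho_j\Big)-\delta^2I_g/2\Big\},\qquad I_g=1+\sum_j\kappa_j^2/\rho_j^2. \tag{4}$$
Indeed, weighting by $g_0$ moves the mean of $(\tilde X,\tilde W)$ to $(\delta,-\delta\kappa)$ and preserves its covariance. Thus both bridge functions required by OGR exist for every $\delta$.

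Put
$$I_0=1+\sum_j\kappa_j^2,\qquad I_*=1+\sum_jc(\rho_j)\kappa_j^2,\qquad B^2=1+\sum_jc(\rho_j)^2\kappa_j^2,$$
so that $I_0<I_*<I_g$. Let $\Phi$ be the standard normal distribution function.

**Corollary 2** (The largest estimable shift). *Let $\delta_n^*=\sqrt{2\log n/I_*}$. If $\delta_n-\delta_n^*\to u\in[-\infty,\infty]$, then $R_n\to\Phi(I_*u/B)$.*

The sample size needed for a large shift is therefore $\exp\{I_*\delta^2/2+O(\delta)\}$. The two rules mentioned in the introduction replace $I_*$ by $I_0$ and $I_g$, respectively. The difference can be large. For $d=1$, $\kappa=1$ and $\rho=0.2$, the ratio $I_g/I_*$ is about $5.3$.

Below the threshold, the risk decays polynomially. Define
$$\Lambda(\theta)=\frac{\theta}{2-\theta}+\sum_j\frac{\kappa_j^2}{\rho_j^2}\,\frac{\sinh(\theta t_j/2)}{\sinh\{(2-\theta)t_j/2\}},\qquad \gamma(\tau)=\frac12\min_{0\le\theta\le1}\{\tau\Lambda(\theta)-\theta\}.$$

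**Theorem 3.** *If $\delta_n^2/\log n\to\tau\in(0,\infty)$, then $R_n=n^{\gamma(\tau)+o(1)}$.*

The function $\Lambda$ is strictly convex on $[0,1]$, with
$$\Lambda'(0)=I_*/2,\qquad\Lambda(1)=I_g,\qquad\Lambda'(1)=2+\sum_j(\kappa_j^2/\rho_j^2)\,t_j\coth(t_j/2)>2I_g.$$
Hence the usual standard error, of order $(\mathbb Eg_0^2/n)^{1/2}$, has the minimax exponent exactly when $\tau\le1/\Lambda'(1)$.

We next compare with the doubly robust estimator. Let $\mathbb E_n$ denote the sample mean, and let
$$\phi(O;h,g)=h(X^q,L,W)+g(V)\{Y-h(X,L,W)\}.$$
The asymptotic theory of OGR approximates their estimator by the oracle $\tilde\psi=\mathbb E_n\phi(O;h_0,g_0)$.

**Proposition 1.** *Let $\delta_n^2/\log n\to\tau\in(0,\infty)$, and put $\nu=\tau I_g$.*

*(i) If $\nu>2$, then $\mathbb E_ng_0\to0$ in probability. Thus the weighting estimator $\mathbb E_n(g_0Y)$ tends to zero, as does the correction $\mathbb E_n\{g_0(Y-\hat h)\}$ for every uniformly bounded $\hat h$.*

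*(ii) Suppose $\nu<2$, and let $Y=\pm M$ be an independent fair sign, so that $h_0=0$. Put*
$$\tilde\gamma=\frac12\min_{0\le\theta\le1}\Big\{\frac{\nu\theta}{2-\theta}-\theta\Big\}.$$
*For every $\epsilon>0$, $\liminf_n\mathbb P(|\tilde\psi-\psi_0|\ge n^{\tilde\gamma-\epsilon})\ge3/16$. Moreover, $\tilde\gamma>\gamma(\tau)$ if $\tau>1/\Lambda'(1)$, and the standardized oracle is asymptotically normal if $\nu<1/2$.*

*(iii) Suppose $\nu>2$ and $U=\mathbb E(W\mid V)$. If each $h_0$ is required to be bounded, but with no common bound, then the minimax risk is at least $1-o(1)$.*

The thresholds $1/2$ and $2$ are the familiar ones for sums of lognormal variables (Ben Arous et al., 2005). By part (ii), on the nonempty interval $1/\Lambda'(1)<\tau<1/(2I_g)$ the oracle is unbiased and asymptotically normal, yet it loses a power of $n$ to the minimax estimator. By part (iii), it is the bound on the outcome bridge that makes larger shifts reachable.

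OGR estimate the outcome bridge in a Gaussian reproducing kernel Hilbert space (RKHS). The same function $c$ determines the threshold for this smaller model.

Suppose $(X,L,Z,W)$ is jointly normal and nondegenerate. Let $\Sigma$ be the covariance of $(X,L,W)$, and let $\Omega$ be the covariance of its conditional mean given $V$. For a positive definite $\Gamma$, let $\mathcal H$ have kernel $\exp\{-(v-v')^\top\Gamma^{-1}(v-v')/4\}$. Choose linear coordinates in which $\Sigma+\Gamma=I$ and $\Omega=\operatorname{diag}(\varrho_j^2)$. Let $\omega$ represent a unit shift of $X$ in these coordinates, and put $I_\Gamma=\sum_jc(\varrho_j)\omega_j^2$.

**Proposition 2.** *Replace $|h_0|\le1$ by $\|h_0\|_{\mathcal H}\le1$, and let $\delta_n^2/\log n\to\tau\in(0,\infty)$. If $\tau I_\Gamma<2$, the minimax risk tends to zero. If $\tau I_\Gamma>2$, it tends to $\{\det\Gamma/\det(\Sigma+\Gamma)\}^{1/4}$, the maximal risk of the estimator zero.*

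## 6 Discussion

With normal negative controls and a bounded outcome bridge, $D$ plays the role that the log weight plays in importance sampling. It can be estimated without outcome data. It can therefore inform the choice of shift and taper before a correlates analysis is run.

The results have three limitations. First, the remainders vanish slowly, so we make no claim about their numerical accuracy at the size of a particular trial. Second, the formula for $c$ and the stability of the weights both use normality. Third, the upper bounds in Theorem 3 and Proposition 2 use the true design, unlike Theorem 2.

Our results do not contradict the asymptotic normality theorem of OGR, which fixes the law and policy and assumes a bounded density quotient given $(L,W)$. Proposition 1 concerns the oracle. Whether their regularized estimator can be tuned to reach the thresholds above remains open.

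## Appendix A: Hermite Expansions

Write $K=\log n$ and $b=K^{2/5}$, and take $n$ large. In Appendices A–C, the positive constants $C$ and $\beta$ depend only on $(d,\eta,M)$ and may change between lines. Assumption 3 confines the $\rho_j$ to a compact subinterval of $(0,1)$.

In this appendix we fix $(x,l)$, use canonical coordinates, and drop tildes. Thus $H(w)=\frac12\sum_jt_jw_j^2/s_j$. Norms $\|\cdot\|_p$ refer to Lebesgue measure in $w$. Let $p(z,w)$ be the joint density, and define
$$(\mathcal Sg)(w)=\int g(z)p(z,w)\,dz,$$
so that $\mathbb E\{g(Z)h(W)\}=\langle h,\mathcal Sg\rangle$.

We use three standard facts about Hermite functions (Thangavelu, 1993, Chapter 1).

- The $f_k$ are a uniformly bounded orthonormal basis of $L^2(\mathbb R^d)$.
- Let $\mathcal F_J$ be the span of the $f_k$ with $|k|=\sum_jk_j\le J$. Multiplication by $w_j$ and differentiation in $w_j$ map $\mathcal F_J$ into $\mathcal F_{J+1}$, with $L^2$ operator norm at most $C\sqrt{J+1}$.
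- Mehler's formula holds: in one dimension, for $0<r<1$ and $v=(1-r)/(1+r)$,
$$\sum_kr^kf_k(w)f_k(w')=\frac{1+v}{2\sqrt{\pi sv}}\exp\Big\{-\frac{v(w+w')^2}{4s}-\frac{(w-w')^2}{4sv}\Big\}. \tag{5}$$

The second fact and the Cauchy–Schwarz inequality give
$$\|f\|_1\le C\|(1+|w|)^df\|_2\le C(J+1)^{d/2}\|f\|_2\qquad(f\in\mathcal F_J). \tag{6}$$
Summing over unit layers of $t\cdot k$ then gives, for $\theta>0$ and real $N$,
$$\sum_{t\cdot k>N}e^{-\theta\,t\cdot k}\|f_k\|_1^2\le C_\theta(1+N^+)^{2d}e^{-\theta N}. \tag{7}$$

**Lemma A.1.** *If $h$ is bounded or square integrable, and $a$ is square integrable, then*
$$\mathbb E(\mathcal Th)^2=\sum_k\lambda_k\langle h,f_k\rangle^2,\qquad \mathcal SG_Na=\Pi_Na,\qquad \mathbb E(G_Na)^2=\sum_{t\cdot k\le N}\lambda_k^{-1}\langle a,f_k\rangle^2.$$

*Proof.* The kernel of $\mathcal{ST}$ is the joint density of two copies of $W$ that are independent given $Z$. It is a product of standard bivariate normal densities with correlations $\rho_j^2$.

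Take $r=e^{-t}$ in (5). Then $v=\tanh(t/2)$, so $v/s=1/(1+\rho^2)$ and $sv=1-\rho^2$. The right side of (5) is therefore $\{2\pi(1+s)\}^{1/2}$ times that bivariate density. Hence $\mathcal{ST}f_k=\lambda_kf_k$, which proves all three identities for square-integrable functions.

For bounded $h$, truncate to $|w|\le R$ and let $R\to\infty$. Dominated convergence applies by (7). ∎

**Lemma A.2.** *Let $\zeta_u$ be the normal density with mean $u$ and covariance $\sigma^2I$. Put $y_j=\tanh(\theta t_j/2)$, and suppose $y_j<\min(s_j/\sigma^2,\sigma^2/s_j)$ for all $j$. Then*
$$\sum_ke^{\theta\,t\cdot k}\langle\zeta_u,f_k\rangle^2=\prod_j\frac{(1-y_j)\exp\{u_j^2y_j/(s_j-\sigma^2y_j)\}}{2\sigma\sqrt{\pi(1-\sigma^2y_j/s_j)(1-s_jy_j/\sigma^2)}}. \tag{8}$$

*Proof.* It suffices to take $d=1$. For $\theta<0$, use (5) with $r=e^{\theta t}$, so that $v=-y$, and integrate against $\zeta_u(w)\zeta_u(w')$. The variables $(w\pm w')/\sqrt2$ are independent normals with means $\sqrt2u$ and $0$ and variance $\sigma^2$. Two Gaussian integrals give (8).

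As a function of $r$, the right side of (8) is a constant times
$$\{(\sigma^2+s)^2-(\sigma^2-s)^2r^2\}^{-1/2}\exp\Big\{\frac{u^2(r-1)}{\sigma^2+s-(\sigma^2-s)r}\Big\}.$$
This function is analytic for $|r|<(\sigma^2+s)/|\sigma^2-s|$, so its power series converges there. For $r>0$, that condition is the stated condition on $y$. ∎

The next lemma quantifies the classical localization of Hermite expansions in the two norms we need.

**Lemma A.3.** *Let $\sigma=K^{-1/6}$. Uniformly over $0\le N\le2K$,*
$$\sup_{H(u)\le N-b}\|\zeta_u-\Pi_N\zeta_u\|_1=o(1),\qquad \int_{H(u)\ge N+b}\|\Pi_N\zeta_u\|_\infty\,du=o(1).$$

*Proof.* Apply (8) with $\theta=\pm\beta\sigma^2$ and $\beta$ small. The factors outside the exponentials have product at most $C\sigma^{-d}$. The exponents sum to $\theta H(u)+O\{\sigma^6H(u)\}$. Keeping one term of the series and choosing the sign of $\theta$ gives
$$\langle\zeta_u,f_k\rangle^2\le C\sigma^{-d}\exp\{-\beta\sigma^2|t\cdot k-H(u)|+C\sigma^6H(u)\}.$$
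If $\min\{t\cdot k,H(u)\}\le2K$, then $\sigma^6H(u)\le2+\sigma^6|t\cdot k-H(u)|$. In that case, after decreasing $\beta$,
$$|\langle\zeta_u,f_k\rangle|\le C\sigma^{-d/2}\exp\{-\beta\sigma^2|t\cdot k-H(u)|\}. \tag{9}$$

For the first claim, multiply (9) by $\|f_k\|_1$, use (6), and sum over $t\cdot k>N$. For the second, use $\|f_k\|_\infty\le C$, sum over $t\cdot k\le N$, and integrate in $u$.

The number of $k$ with $t\cdot k\le N+i+1$ and the volume of $\{H\le N+b+i+1\}$ are both at most $C(K+i)^d$. Both quantities in the lemma are therefore at most
$$C\sigma^{-d/2}e^{-\beta\sigma^2b}\sum_{i\ge0}(K+i)^{2d}e^{-\beta\sigma^2i}\le K^C\exp(-\beta K^{1/15})=o(1).\qquad∎$$

## Appendix B: Proof of Theorem 1

We must first ensure that the dependence between $Y$ and $W$ does not reveal the bridge function. We use a duality argument for prescribed marginals, in the spirit of Strassen (1965).

**Lemma B.1.** *Suppose Assumption 4 holds, $M\ge3/\eta$ and $|h|\le1$. There are two laws in $\mathcal M(Q)$, with outcome bridges $h$ and $-h$, over which every estimator has maximal risk at least*
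$$|\mathbb Eh(X^q,L,W)|\,\Big[1-\{2n\,\mathbb E(\mathcal Th)^2\}^{1/2}\Big].$$

*Proof.* Let $e(x,l,u)=\int h(x,l,w)\,dP(w\mid l,u)$ and $e=e(X,L,U)$. Since $(X,Z)\perp W\mid L,U$, we have $\mathbb E(e\mid V)=\mathcal Th$.

Let $I$ and $I'$ be indicator functions of $(V,U)$ and $(V,W)$, respectively. By Assumption 4,
$$|\mathbb E\{I(e-\mathcal Th)\}|\le\mathbb E|I-\mathbb E(I\mid V)|=2\,\mathbb E\operatorname{Var}(I\mid V)\le\frac2\eta\,\mathbb E\operatorname{Var}(I\mid V,W)\le\frac2\eta\,\mathbb E|I-I'|.$$
Integrating over level sets gives, for all bounded $F(V,U)$ and $F'(V,W)$,
$$|\mathbb E\{F(e-\mathcal Th)\}|\le(2/\eta)\,\mathbb E|F-F'|.$$

Thus $F-F'\mapsto\mathbb E\{F(e-\mathcal Th)\}$ is a well-defined linear functional on a subspace of $L^1(Q)$, with norm at most $2/\eta$. By the Hahn–Banach theorem, it is represented by a function $\mu_1(V,U,W)$ with $|\mu_1|\le2/\eta$. The function $\mu=\mu_1+\mathcal Th$ satisfies
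$$|\mu|\le M,\qquad\mathbb E(\mu\mid V,U)=e,\qquad\mathbb E(\mu\mid V,W)=\mathcal Th.$$
Redefine $\mu=e$ on the null set of $(x,l,z,u)$ where $\int\mu\,dP(w\mid l,u)\ne e(x,l,u)$.

Draw an independent uniform variable $\xi$ on $[-M,M]$. Set $Y(x)=M$ if $\xi\le\mu(x,L,Z,U,W)$, and $Y(x)=-M$ otherwise. Given $(V,U)$, each $Y(x)$ is two-valued with mean $e(x,L,U)$. Hence Assumptions 1 and 2 hold with $h_0=h$, and $\psi_0=\mathbb Eh(X^q,L,W)$. Changing the sign of the outcomes gives the second law.

Given $(V,W)$, the outcome has mean $\pm\mathcal Th$ under these laws. Their Hellinger affinity for one observation is therefore
$$\mathbb E\{1-(\mathcal Th/M)^2\}^{1/2}\ge1-\mathbb E(\mathcal Th)^2.$$
The total variation distance between the $n$-fold observed laws is thus at most $\{2n\,\mathbb E(\mathcal Th)^2\}^{1/2}$. Le Cam's two-point inequality completes the proof. ∎

The construction uses the fact that OGR allow $Y$ and $W$ to be dependent given $(X,L,U)$. If $U$ is a function of $V$, one can take $\mu=e$, and no such dependence is needed.

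*Proof of Theorem 1.* Fix $(x,l)$, and let $\sigma=K^{-1/6}$. For $0\le N\le2K$, define
$$\chi_N=\int_{H(u)\ge N+b}\zeta_u\,du,\qquad h_N=\frac{\chi_N-\Pi_N\chi_N}{1+\|\Pi_N\chi_N\|_\infty}.$$
We have $0\le\chi_N\le1$, and $\|\Pi_N\chi_N\|_\infty=o(1)$ by Lemma A.3.

The function $\sqrt H$ is a norm equivalent to the Euclidean norm. Hence any $w$ with $H(w)\ge N+2b$ is at distance at least $\beta b/\sqrt K$ from $\{H<N+b\}$. This distance divided by $\sigma$ tends to infinity, so $\chi_N(w)=1-o(1)$. Uniformly in $N$, it follows that
$$-o(1)\le h_N\le1,\qquad h_N\ge1-o(1)\ \text{ on }\{H\ge N+2b\}. \tag{10}$$
Also, $\langle h_N,f_k\rangle=0$ whenever $t\cdot k\le N$. Lemma A.1 and (7) give
$$\mathbb E\{(\mathcal Th_N)^2\mid X=x,L=l\}\le CK^{2d}e^{-N}. \tag{11}$$
For $N<0$, set $h_N=1$. Then (10) and (11) still hold.

Now choose $N(x,l)=K+b-\log^+\alpha(x,l)$, and set $h(x,l,w)=h_{N(x,l)}\{\tilde w(x,l,w)\}$. Since $\mathbb E\max(\alpha,1)\le2$, (11) yields
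$$n\,\mathbb E(\mathcal Th)^2\le CK^{2d}e^{-b}=o(1).$$
By (10), $\mathbb Eh(X^q,L,W)\ge\mathbb P(D>K+3b)-o(1)$. Apply Lemma B.1. ∎

## Appendix C: Proofs for Section 4

Put $\epsilon_n=K^{-d-2}$. In the next lemma, the coordinates and operators are those of a fitted normal law with density $p$. Let $p^\circ$ be the true density in these coordinates, with corresponding operator $\mathcal S^\circ$ and expectation $\mathbb E^\circ$.

**Lemma C.1.** *Suppose the two means and covariances differ by at most $C\epsilon_n$. If $g=G_Na$ with $0\le N\le K$ and $\|a\|_2\le C$, then*
$$\|\mathcal S^\circ g-\Pi_Na\|_1=o(1),\qquad\mathbb E^\circ g^2\le Ce^N.$$

*Proof.* Write $p^\circ=pe^A$. Here $A(z,w)$ is a quadratic polynomial whose absolute coefficients sum to at most $C\epsilon_n$. Since $g$ is bounded and $pe^{|A|}$ is integrable, we may expand $e^A$ under the integral.

Differentiating $p$ shows that, for any function $g'$ of polynomial growth,
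$$\mathcal S(z_jg')=\rho_j^{-1}\{w_j+(1-\rho_j^2)\partial_{w_j}\}\,\mathcal Sg'.$$
Now $\mathcal Sg=\Pi_Na\in\mathcal F_J$, with $J=\lceil CK\rceil$. Each monomial of $A^m$ therefore acts on $\Pi_Na$ through at most $2m$ multiplications or differentiations. It follows that $\int gA^mp\,dz$ lies in $\mathcal F_{J+2m}$ and has $L^2$ norm at most $C(C\epsilon_n)^m(J+2m)^m$. By (6), and since $J+2m\le3Jm$,
$$\|\mathcal S^\circ g-\Pi_Na\|_1\le C\sum_{m\ge1}\frac{(C\epsilon_n)^m(J+2m)^{m+d/2}}{m!}\le CJ^{d/2}\sum_{m\ge1}(C\epsilon_nJ)^m=o(1).$$

For the second claim, the ratio of the two marginal densities of $Z$ is bounded on $|z|\le K$. By Lemma A.1, this region contributes at most $Ce^N$. Its complement has probability at most $Ce^{-\beta K^2}$, and $\sup|g|\le CK^de^N\le n^2$. The complement thus contributes $o(1)$. ∎

*Proof of Theorem 2.* Condition on the first half of the sample. The loss is at most two, so we may restrict attention to an event on which the bounds in Assumption 5 hold and $\int|\hat\alpha-\alpha|\,dP_{X,L}=o(1)$. Truncating the estimator can only reduce its error.

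Fix $(x,l)$ with $\hat\alpha(x,l)>0$. Write $\hat H$ for the fitted version of $H$, and let $g=G_Na_N$. Note that $g=0$ if $N<b$. Let $a^\circ$ be the true density of $W$ given $(X^q,L)=(x,l)$, in the fitted coordinates.

The normal densities $a$ and $a^\circ$ have well-conditioned covariances. Therefore
$$\|a-a^\circ\|_1\le C\epsilon_n,\qquad\|a*\zeta_0-a\|_1\le CK^{-1/6},\qquad\|a_N\|_2\le\|a\|_2\le C.$$
Lemmas A.3 and C.1 give $\|\mathcal S^\circ g-a_N\|_1=o(1)$. Consequently $\|\mathcal S^\circ g\|_1\le1+o(1)$, and
$$\|\mathcal S^\circ g-a^\circ\|_1\le\int_{\hat H>N-b}a^\circ+o(1). \tag{12}$$

By (2), $\mathbb E(\hat gY)=\mathbb E\{\hat\alpha\langle h_0,\mathcal S^\circ g\rangle\}$ and $\psi_0=\mathbb E\{\alpha\langle h_0,a^\circ\rangle\}$. Under the law of $(X^q,L)$, the event that $\hat\alpha=0$ or $\hat\alpha>2\alpha$ has probability at most $\int|\hat\alpha-\alpha|\,dP_{X,L}$. By (12), the absolute bias is therefore at most
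$$\mathbb P\{0<\hat\alpha\le2\alpha,\ \log^+\hat\alpha+\hat H>K-2b\}+o(1), \tag{13}$$
where all functions are evaluated at $(X^q,L,W)$.

In the original coordinates, $2H$ is a quadratic form in the residual of $W$. Its matrix is
$$\Sigma_W^{-1/2}\,c(R^{1/2})\,\Sigma_W^{-1/2},\qquad R=\Sigma_W^{-1/2}\Sigma_{WZ}\Sigma_Z^{-1}\Sigma_{ZW}\Sigma_W^{-1/2},$$
where the $\Sigma$'s are blocks of the conditional covariance. Under Assumption 3, this matrix is Lipschitz in that covariance. Hence $|\hat H-H|\le C\epsilon_n(1+H)$. For large $n$, the event in (13) thus implies $D>K-3b$.

Finally, Lemma C.1 and the choice of $N$ bound the variance by
$$Cn^{-1}\,\mathbb E(\hat\alpha^2e^N)\le Ce^{-b}\,\mathbb E\hat\alpha=o(1).\qquad∎$$

*Proof of Corollary 1.* Since $\log^+\alpha$ is bounded, it suffices to show that $\mathbb P\{|H(X^q,L,W)-K|\le4b\}\to0$ uniformly.

Given $(X,L)$, write $\sqrt H=|v+\xi|$, where $v$ is fixed and $\xi$ is centered normal with well-conditioned covariance. The event confines $|v+\xi|$ to an interval around $\sqrt K$ of length $O(b/\sqrt K)=o(1)$. If $|v|\le\sqrt K/2$, its probability tends to zero. Otherwise,
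$$|v+\xi|=|v|+v^\top\xi/|v|+O_p(K^{-1/2}),$$
and the middle term has a bounded density. ∎

## Appendix D: Proofs for Section 5

Constants may now depend on the fixed design, $\tau$ and $\theta$.

*Proof of Corollary 2.* We have $\log\alpha(X^q,L)=\delta^2/2+\delta\tilde X\ge-\tilde X^2/2$. Hence
$$D=I_*\delta^2/2+\delta\Big\{\tilde X-\sum_jc(\rho_j)\kappa_j\tilde W_j\Big\}+O_p(1).$$
The variable in braces is centered normal with variance $B^2$. Since $b=o(\delta_n^*)$,
$$\frac{I_*\delta^2/2-K\pm3b+O_p(1)}{\delta B}=\frac{\delta+\delta_n^*}{2\delta B}\{I_*(\delta-\delta_n^*)+o_p(1)\}\longrightarrow\frac{I_*u}{B}.$$
Apply Theorems 1 and 2. ∎

*Proof of Theorem 3.* Let $a$ be the normal density with mean $-\delta\kappa$ and covariance $I$. Put $a_k=\langle a,f_k\rangle$ and $\Lambda_W(\theta)=\Lambda(\theta)-\theta/(2-\theta)$. Lemma A.2 with $\sigma=1$ gives
$$m(\theta):=\sum_ka_k^2e^{\theta\,t\cdot k}=C(\theta)\exp\{\delta^2\Lambda_W(\theta)\}\qquad(\theta<2), \tag{14}$$
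where $C(\theta)$ is smooth, positive and free of $\delta$. Write $p=2/(2-\theta)$.

*Upper bound.* The case $\theta=0$ is the bound $R_n\le1$. Fix $\theta\in(0,1]$. Estimate $\psi_0$ by $\mathbb E_n(Y\alpha\,G_Na)$, where $N=N(X,L)$ is defined by $e^N=n\,\alpha^{-p}\,\mathbb E\alpha^p$. The Cauchy–Schwarz inequality, (7) and Lemma A.1 give
$$\|a-\Pi_Na\|_1\le Cm(\theta)^{1/2}(1+N^+)^de^{-\theta N/2},\qquad\mathbb E\{(G_Na)^2\mid X,L\}\le Cm(\theta)e^{(1-\theta)N}.$$
Under the law tilted by $\alpha^p$, the variable $N$ is normal with mean and variance $O(K)$. Also, $1+p\theta/2=2-p(1-\theta)=p$. The bias and standard deviation are therefore both at most
$$K^Cn^{-\theta/2}m(\theta)^{1/2}(\mathbb E\alpha^p)^{1/p}.$$
Since $(\mathbb E\alpha^p)^{2/p}=\exp\{\delta^2\theta/(2-\theta)\}$, this is $n^{\{\tau\Lambda(\theta)-\theta\}/2+o(1)}$.

*Lower bound.* Let $\theta$ minimize $\tau\Lambda(\theta)-\theta$ on $[0,1]$. All functions and derivatives below are evaluated at this $\theta$.

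By (14), under the probability weights $a_k^2e^{\theta\,t\cdot k}/m(\theta)$, the quantity $t\cdot k$ has mean $\delta^2\Lambda_W'+O(1)$ and variance $O(\delta^2)$. Thus a set $\mathcal B=\{k:|t\cdot k-\delta^2\Lambda_W'|\le C\delta\}$ carries at least half of the weight. The function
$$f=\sum_{k\in\mathcal B}a_kf_k\Big/\Big(\sum_{k\in\mathcal B}a_k^2\Big)^{1/2}$$
satisfies
$$\|f\|_\infty\le K^C,\qquad\langle a,f\rangle\ge e^{\delta^2(\Lambda_W-\theta\Lambda_W')/2-C\delta},\qquad\mathbb E(\mathcal Tf)^2\le e^{-\delta^2\Lambda_W'+C\delta}.$$

Take $h=r_n1\{|\tilde x-p\delta|\le1\}f(\tilde w)$, with $r_n>0$. The indicator has mean $e^{-p^2\delta^2/2+O(\delta)}$ in the observed population, and mean $e^{-(p-1)^2\delta^2/2+O(\delta)}$ under the policy. The function $\theta/(2-\theta)=p-1$ has derivative $p^2/2$, and $\theta p^2/2-(p-1)=(p-1)^2$. Therefore
$$\mathbb Eh(X^q,L,W)\ge r_ne^{\delta^2(\Lambda-\theta\Lambda')/2-C\delta},\qquad\mathbb E(\mathcal Th)^2\le r_n^2e^{-\delta^2\Lambda'+C\delta}.$$

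We can choose $r_n=n^{\min(0,\tau\Lambda'-1)/2-o(1)}$ so that $|h|\le1$ and $n\,\mathbb E(\mathcal Th)^2\to0$. Lemma B.1 gives
$$\liminf_n\frac{2\log R_n}{\log n}\ge\tau\Lambda-\theta\tau\Lambda'+\min(0,\tau\Lambda'-1).$$
At an interior minimizer, $\tau\Lambda'=1$. At $\theta=0$ we have $\tau\Lambda'\ge1$, and at $\theta=1$ we have $\tau\Lambda'\le1$. In each case the right side equals $\tau\Lambda-\theta$. ∎

*Proof of Proposition 1.* Write $g_0=\exp(\Delta\xi-\Delta^2/2)$, where $\Delta=\delta\sqrt{I_g}$ and $\xi$ is standard normal. Then $\Delta^2/K\to\nu$.

(i) With probability tending to one, $\max_i\xi_i\le\sqrt{2K}$. Moreover,
$$\mathbb E[g_01\{\xi\le\sqrt{2K}\}]=\Phi(\sqrt{2K}-\Delta)\to0.$$
Markov's inequality proves the claim.

(ii) Here $\tilde\psi-\psi_0=\mathbb E_n(g_0Y)$. Given the $\xi_i$, the Paley–Zygmund inequality shows that its absolute value is at least $M(\sum_ig_{0i}^2)^{1/2}/(2n)$ with probability at least $3/16$.

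Fix $0<u<\sqrt2$. With probability tending to one, at least $n^{1-u^2/2-o(1)}$ of the $\xi_i$ exceed $u\sqrt K$. This gives the exponent
$$-\tfrac12-\tfrac{u^2}4+u\sqrt\nu-\tfrac\nu2.$$
Its supremum over $u$ is $(\nu-1)/2$ for $\nu\le1/2$, and $-(1-\sqrt{\nu/2})^2$ for $1/2<\nu<2$. These values equal $\tilde\gamma$.

If $\nu\le1/2$, then $\tilde\gamma=\{\tau\Lambda(1)-1\}/2$, which exceeds $\gamma(\tau)$ when $\tau\Lambda'(1)>1$. If $1/2<\nu<2$, the minimum defining $\tilde\gamma$ is attained in $(0,1)$. There $\Lambda(\theta)<I_g\theta/(2-\theta)$, because $\sinh(x)/x$ is increasing, so again $\tilde\gamma>\gamma(\tau)$.

For $r>0$, the Lyapunov ratio is
$$\frac{\mathbb Eg_0^{2+r}}{n^{r/2}(\mathbb Eg_0^2)^{1+r/2}}=\exp\{\Delta^2(r+r^2/2)-rK/2\}.$$
If $\nu<1/2$, this tends to zero for small $r$, which proves asymptotic normality.

(iii) With $U=\mathbb E(W\mid V)$, we can write $\xi=\xi(X,L,U)$. This function is affine in $U$, and $\xi(X^q,L,U)=\xi+\Delta$.

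Choose a trigonometric polynomial $\chi_n$ with values in $[0,1]$ such that $\mathbb E\chi_n(\xi)^2=o(1/n)$ and $\mathbb E\chi_n(\xi+\Delta)\to1$. A Fejér mean of the indicator of $[\sqrt{2K},R]$, extended periodically from $[-R,R]$, has these properties once $R$ and the order are large enough.

Let the potential outcomes take values $\pm1$, with conditional mean $\chi_n\{\xi(x,L,U)\}$ given $(V,U,W)$. The variable $\xi(X,L,W)$ equals $\xi$ plus independent normal noise. Dividing each Fourier coefficient of $\chi_n$ by the characteristic function of that noise gives a bounded outcome bridge. The two-point calculation in Lemma B.1 now gives risk at least $1-o(1)$. ∎

*Proof of Proposition 2.* Center the variables and use the stated coordinates. Let $\varphi_\Gamma$ be the centered normal density with covariance $\Gamma$, and let $C_\Gamma=\det(4\pi\Gamma)^{1/4}$. The unit ball of $\mathcal H$ consists of the functions $h=C_\Gamma\,\varphi_\Gamma*f$ with $\|f\|_2\le1$. Each satisfies $|h|\le1$, so Lemma B.1 applies.

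Add independent normal noise with covariance $\Gamma$ to $(X,L,W)$, and call the result $W'$. It is standard normal, and its canonical correlations with $V$ are the $\varrho_j\in(0,1)$. With $a$ the normal density with mean $\delta\omega$ and covariance $I$,
$$\mathcal Th=C_\Gamma\,\mathbb E\{f(W')\mid V\},\qquad\mathbb Eh(X^q,L,W)=C_\Gamma\langle f,a\rangle.$$

Apply Appendix A to the pair $(V,W')$. Differentiating (8) at $\theta=0$, with $\sigma=1$, shows that $t\cdot k$ has mean $I_\Gamma\delta^2/2+O(1)$ and variance $O(\delta^2)$ under the weights $\langle a,f_k\rangle^2/\|a\|_2^2$.

If $\tau I_\Gamma<2$, take $N=K-\sqrt K$. By Chebyshev's inequality, $\|a-\Pi_Na\|_2\to0$. The estimator $\mathbb E_n(Y\,G_Na)$ then has vanishing bias, and its variance is $O(e^{-\sqrt K})$.

If $\tau I_\Gamma>2$, take $N=K+\sqrt K$ and $f=(a-\Pi_Na)/\|a\|_2$. Then $\|\Pi_Na\|_2\to0$ and $n\,\mathbb E(\mathcal Th)^2\to0$. Lemma B.1 gives the lower bound $C_\Gamma\|a\|_2-o(1)$. The estimator zero has maximal risk $C_\Gamma\|a\|_2=\{\det\Gamma/\det(\Sigma+\Gamma)\}^{1/4}$. ∎

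## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probability Theory and Related Fields* 132.

Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. *Econometric Theory* 32.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119.

Díaz Muñoz, I. and van der Laan, M. (2012). Population intervention causal effects based on stochastic interventions. *Biometrics* 68.

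Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Han, S., Lane, S. and Sokullu, S. (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.

Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine* 32.

Koo, T., Stuart, E. A., Rudolph, K. E. and Miles, C. H. (2026). Causal effects of modified treatment policies under positivity violations: Partial identification and inference. arXiv:2608.23971.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

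Olivas-Martinez, A., Gilbert, P. B. and Rotnitzky, A. (2025). Proximal causal inference for modified treatment policies. arXiv:2512.12038.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

Thangavelu, S. (1993). *Lectures on Hermite and Laguerre Expansions*. Princeton University Press.

Wang, P., Huang, Q., Huang, J. and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.

Zhu, H., Williams, C. K. I., Rohwer, R. and Morciniec, M. (1998). Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*. Springer.
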